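# Optimal Regret Slopes for the Noisy Optimization of Subanalytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In noisy black-box optimization, simple regret rates faster than $n^{-1/2}$ are usually proved for smooth objectives with a positive definite Hessian at the optimum. We study objectives that may be nonconvex, nonsmooth and degenerate, with any number of optima, provided that they are subanalytic.

Let $s^p$ be the order of the smallest regret that holds throughout some cube of side $s$. We give one algorithm, which knows nothing about the objective, and which (i) has simple regret at most $n^{-p/2+o(1)}$ on every continuous subanalytic function, under any noise of bounded variance; (ii) is optimal for Lipschitz subanalytic functions with interior optima, even among algorithms that know the function up to a translation; (iii) attains the whole optimal tradeoff between simple and cumulative regret when the gradient is also Lipschitz. The results are asymptotic, for each fixed function.

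*Keywords:* Noisy optimization, simple regret, cumulative regret, subanalytic functions

## 1. Introduction

A noisy optimization algorithm looks for a minimizer of $F(x)=\mathbb E_\omega f(x,\omega)$ using only independent evaluations of $f$. Astete-Morales, Cauwet, Liu and Teytaud (2016) measure its performance by the slope of its regret on a log-log plot. They obtain many of the known slopes from one Newton-type method. They also propose going beyond quadratic models, to other surrogates and to piecewise linear objectives. This raises a general question: what is the best slope on a given objective, and must one know the shape of the optimum to reach it? We answer it for Lipschitz subanalytic objectives.

### 1.1. Framework

The domain is $D=[0,1]^d$. We write $F^*=\min_D F$ and $g=F-F^*$. The upper bounds assume only that $\operatorname{Var}f(x,\omega)\le\sigma^2$, with $\sigma$ unknown. This covers the three noise models $\operatorname{Var}f(x,\omega)=O(g(x)^z)$, $z\in\{0,1,2\}$, of Astete-Morales et al.

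**Criteria.** An algorithm evaluates search points $x_1,x_2,\dots$ and recommends $\tilde x_n$ after $n$ evaluations. Its simple regret is $SR_n=g(\tilde x_n)$ and its cumulative regret is $CR_n=\sum_{i\le n}g(x_i)$. Their slopes are
$$s(SR)=\limsup_n\frac{\log SR_n}{\log n},\qquad s(CR)=\limsup_n\frac{\log CR_n}{\log n}.\tag{1}$$
Our bounds hold almost surely. The upper bounds therefore also hold for the slope of any fixed quantile.

**Objectives.** *Subanalytic* always means globally subanalytic: definable by a first-order formula from polynomials and analytic functions restricted to compact boxes. This is a standard class in nonsmooth optimization (Bolte et al., 2007). It contains all functions analytic near $D$ and all semialgebraic functions. It is closed under sums, products, composition, maxima, rational powers and partial optimization. Appendix B lists the facts that we use.

**Flatness exponent.** The axis-parallel cubes of side $s$ in $D$ are the sets $(1-s)x+sD$ with $x\in D$. Define
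$$\mu(s)=\min_{x\in D}\ \max_{v\in D}\ g\big((1-s)x+sv\big).\tag{2}$$
Let $F$ be continuous and subanalytic. Either $\mu(s)\sim Cs^p$ as $s\downarrow0$, with $C>0$ and $p$ a positive rational, or $\mu$ vanishes near $0$, in which case we set $p=\infty$. We call $p$ the *flatness exponent*. A Lipschitz function has $p\ge1$. A function with a Lipschitz gradient and an interior minimizer has $p\ge2$.

### 1.2. State of the art

Following Kiefer and Wolfowitz (1952), Fabian (1967) obtained $s(SR)$ arbitrarily close to $-1$ for very smooth functions with a nondegenerate minimum. For strongly convex functions of smoothness $\beta$, the minimax slope is $-(\beta-1)/\beta$ (Chen, 1988; Polyak and Tsybakov, 1990). The dependence on the dimension is now known as well (Akhavan et al., 2024; Zhang et al., 2026). With only a Lipschitz gradient, the minimax slopes are $-1/2$ for simple regret and $1/2$ for cumulative regret (Shamir, 2013). For $z=0$ and a positive definite Hessian, Astete-Morales et al. reach the pairs $(s(SR),s(CR))=(-1/2,1/2)$ and $(-2/3,2/3)$, and $s(SR)=-1$ on quadratics.

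Without curvature, the general guarantees stop at $s(SR)=-1/2$. This is the case for convex functions (Agarwal et al., 2013), for methods based on the near-optimality dimension (Grill et al., 2015), and for Hölder classes (Wang et al., 2018; Paquier et al., 2026). Coulom et al. (2011) study monotone transformations of the sphere function. They observe that a surrogate model can outperform local sampling, but their surrogate needs a prior on the objective.

In other fields, a fixed singular instance is known to be easier than the worst case near it. Finite mixtures have pointwise rates faster than their minimax rates (Heinrich and Kahn, 2018). Singular zeros of smooth systems can be computed stably by deflation (Leykin et al., 2006; Zeng, 2021). These results rely on a finite-dimensional model or on derivatives at the solution. Neither is available here.

### 1.3. Motivation & key ideas

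#### 1.3.1. Computing a maximum without looking at it

A subanalytic function is analytic outside a set of lower dimension. Away from that set, interpolation on a coarse grid recovers it with error $n^{-1/2+o(1)}$. The difficulty is that the optimum often lies on the singular set, which is unknown.

Our main tool replaces the maximum of a function $H$ of one variable by the *chord value*
$$\Psi(\tau)=\max_y\min\{H(y),H(y+\tau)\}.$$
Near a strict maximum, the best chord solves the Kiefer–Wolfowitz equation $H(y+\tau)=H(y)$. Its endpoints lie on either side of the singularity, so $\Psi(\tau)$ can be computed accurately. Moreover, $\Psi$ is a convergent series in a fractional power of $\tau$. It can therefore be extrapolated to $\Psi(0)=\max H$, at the price of a factor $n^{o(1)}$ in accuracy.

We show that this works in the presence of parameters, outside a new exceptional set. The operation can then be repeated, one variable at a time.

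The extrapolation itself is Richardson's device, which also underlies Fabian's finite differences. Its use with fractional powers follows the power series method of Morgan et al. (1992).

#### 1.3.2. Aiming at the best cube

The best recommendation need not be an estimate of a minimizer. Consider
$$g=t_1^8+\max\{0,|t_2|-t_1^2\},\qquad t=x-x^*,\tag{3}$$
with $x^*$ interior. An error of $n^{-1/2}$ in $x^*$ can cost $n^{-1/2}$. The same error costs only $O(n^{-2})$ if we aim at a suitable point at distance of order $n^{-1/4}$ from $x^*$.

We therefore solve the robust problem (2), familiar from optimization under input perturbations (Beyer and Sendhoff, 2007), for sides $s=n^{-o(1)}$. We then extrapolate the curve of solutions down to $s=n^{-1/2+o(1)}$.

### 1.4. Summary of results

One algorithm has $s(SR)\le-p/2$ on every continuous subanalytic function (Theorem 3.1 and Corollary 3.2). Within this class, Fabian's slope $-1$ thus needs only a Lipschitz gradient and an interior optimum, and flatter optima give steeper slopes.

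For Lipschitz functions with interior optima, no algorithm does better except on a null set of translations (Theorem 3.3). When the gradient is also Lipschitz, the optimal pairs of slopes are exactly
$$\big(s(SR),s(CR)\big)=\Big(-\frac{p\gamma}2,\ \gamma\Big),\qquad \frac2{p+2}\le\gamma\le1.\tag{4}$$
Convexity and infinite differentiability cannot replace subanalyticity (Proposition 3.4).

As in (1), the function is fixed while $n$ grows. No comparable uniform bound is possible, since piecewise linear functions approximate every continuous function.

## 2. The Chord Extrapolation Algorithm

Section 2.1 gives the algorithm and the notion of accuracy used in its analysis. Section 2.2 constructs its routines and shows that they preserve this accuracy.

### 2.1. General framework

> **Algorithm 1.** Input: $\gamma\in(0,1]$. For $j=2,3,\dots$:
>
> 1. Let $k=\lceil\sqrt j\rceil$. Evaluate $f$ exactly $2^j$ times at each point of the regular grid of mesh $1/(k2^k)$ in $D$. Average the values at each point.
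> 2. Compute $x_j^{\rm opt}$ from these averages by OPT (Routine 4). It becomes the current recommendation.
> 3. Evaluate $f$ at $x_j^{\rm opt}$ another $\lceil2^{j/\gamma}\rceil$ times.

Step 3 only serves to lower the cumulative regret. Its values are not used.

The grid has $N_j=2^{O(\sqrt j)}$ points. By Chebyshev's inequality and a union bound, with probability at least $1-\sigma^2/j^2$,
$$\text{all averages of iteration }j\text{ have error at most }e_j=j\sqrt{N_j}\,2^{-j/2}.\tag{5}$$
By the Borel–Cantelli lemma, (5) almost surely holds for all large $j$. We work on this event, so the rest of the analysis of the algorithm is deterministic.

A subset of a compact box is *thin* if it is closed, subanalytic and has empty interior. A property holds *generically* if it holds outside a thin set. A box may have dimension zero, and then only the empty set is thin. We set $\operatorname{dist}(\cdot,\emptyset)=1$.

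For $0<\alpha<1$, let
$$\delta_j(\alpha)=2^{-j^\alpha}.$$
If $\alpha'<\alpha$, then $\delta_j(\alpha)$ is eventually smaller than any fixed power of $\delta_j(\alpha')$.

A sequence $\varepsilon_j$ is *admissible* if $\varepsilon_j\le2^{-j/2+j^\eta}$ for some $\eta<1$ and all large $j$. The sequence $e_j$ is admissible. Admissibility is preserved by finite sums, and by multiplication by $2^{O(j^{\eta'}\log j)}$ with $\eta'<1$.

**Definition 2.1 (Accuracy assumption).** Let $H$ be a bounded subanalytic function on a box $X$. A sequence of functions $\hat H_j$ is *$\alpha$-accurate* for $H$ if there are a thin set $\Sigma$ and an admissible sequence $\varepsilon_j$ such that, for large $j$,
$$\operatorname{dist}(a,\Sigma)\ge\delta_j(\alpha)\ \Longrightarrow\ |\hat H_j(a)-H(a)|\le\varepsilon_j .$$
It is *$\alpha$-reliable* if, in addition, $\sup_X|\hat H_j-H|\le\delta_j(\alpha)$ for large $j$.

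Both properties persist when $\alpha$ decreases or $\Sigma$ is enlarged. The routines know $\alpha$, but never $\Sigma$.

### 2.2. Routines verifying the accuracy assumption

We use one elementary bound. Let $\ell_0,\dots,\ell_K$ be the Lagrange basis for the nodes $u_i=1+i/K$. For $u\in[0,2]$,
$$\sum_{i=0}^K|\ell_i(u)|\le\sum_{i=0}^K\frac{(2K)^K}{i!\,(K-i)!}=\frac{(4K)^K}{K!}\le16^K.\tag{6}$$
To *clip* a number to an interval means to replace it by the nearest point of that interval. Clipping does not increase the distance to any point of the interval.

> **Routine 1: SURROGATE.** Split $D$ into cubes of side $2^{-k}$. On each cube, interpolate the $(k+1)^d$ averages by a polynomial of degree at most $k$ in each variable. At each $x$, clip its value to within $\delta_j(1/3)/2$ of the average at the nearest grid point. Call the result $\hat F_j(x)$. Ties are broken lexicographically.

**Property 2.1.** *If $F$ is continuous and subanalytic, then $\hat F_j$ is $1/3$-reliable for $F$.*

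**Proof.** The function $F$ is Hölder continuous. The average at the grid point nearest to $x$ is therefore within $2^{-\Omega(\sqrt j)}+e_j$ of $F(x)$. For large $j$, the clipping interval thus contains $F(x)$. This gives the uniform bound, and it remains to study the interpolant before clipping.

Extend $F$ by zero outside $D$, and apply Lemma B.2 to $(x,\tau)\mapsto F(x+\tau\mathbf e_i)$ for each coordinate vector $\mathbf e_i$. Let $\Sigma$ be a thin set that contains the resulting thin sets and $\partial D$, and outside which $F$ is analytic. Off $\Sigma$, the series in Lemma B.2 is a Taylor series. Hence, for some $L$ and all small $\epsilon$,
$$\operatorname{dist}(x,\Sigma)\ge\epsilon\ \Longrightarrow\ |\partial_i^mF(x)|\le m!\,\epsilon^{-L(m+1)}\quad\text{for all }i,m.$$

Let $\operatorname{dist}(x,\Sigma)\ge\delta_j(1/3)$. For large $j$, the whole cube containing $x$ is at distance at least $\epsilon=\delta_j(1/3)/2$ from $\Sigma$. Let $I_i$ denote interpolation in the $i$-th variable on this cube. The Lagrange remainder formula gives
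$$\|F-I_iF\|_\infty\le\epsilon^{-L(k+2)}\,2^{-k(k+1)}\le2^{-j+O(j^{5/6})}.$$
By (6), each $I_i$ has norm at most $16^k$. Also,
$$F-I_1\cdots I_dF=\sum_iI_1\cdots I_{i-1}(F-I_iF).$$
The total error, including noise, is therefore at most $16^{kd}\big(e_j+d\,2^{-j+O(j^{5/6})}\big)$, which is admissible. $\square$

The next routine acts on functions of $(a,\tau)\in X\times[0,1]$.

> **Routine 2: EXTRAPOLATE$_\alpha$.** Let $q_j$ be the largest factorial not exceeding $\log_2j$. Set
> $$\tau_0=\delta_j(\alpha/2),\qquad K=\lceil2q_j\,j^{1-\alpha/2}\rceil,\qquad u_i=1+i/K.$$
> Let $P_a$ be the polynomial of degree at most $K$ with $P_a(u_i)=\hat H_j(a,\tau_0u_i^{q_j})$ for $0\le i\le K$. For $0\le\tau\le\tau_0$, return
> $$E\hat H_j(a,\tau)=P_a\big((\tau/\tau_0)^{1/q_j}\big).$$

For a thin set $\Sigma\subset X$, define the *window*
$$W_j(\Sigma)=\big\{(a,\tau):\ \operatorname{dist}(a,\Sigma)\ge\delta_j(\alpha/4),\ \ \tau_0\le\tau\le j\tau_0\big\}.$$
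The nodes of Routine 2 lie in $[\tau_0,j\tau_0]$, because $2^{q_j}\le j$.

For every $L$, we eventually have $j\tau_0\le\delta_j(\alpha/4)^L$ and $\tau_0^L>\delta_j(\alpha)$. Lemma B.1(b) therefore has the following consequence.

**(W)** *Let $m(a,\tau)$ be subanalytic. Suppose that, for generic $a$, it is positive for all small $\tau>0$. Then there is a thin set $\Sigma$ such that $m>\delta_j(\alpha)$ on $W_j(\Sigma)$ for large $j$.*

**Property 2.2.** *Let $H$ be bounded and subanalytic on $X\times(0,1]$, and let $H(a,0)$ denote its limit as $\tau\downarrow0$. Suppose that $|\hat H_j-H|$ is bounded by an admissible sequence on $W_j(\Sigma)$, for some thin $\Sigma$. This holds in particular if $\hat H_j$ is $\alpha$-accurate.*

*Then there is a thin set $\Sigma'$ such that $|E\hat H_j-H|$ is bounded by an admissible sequence on*
$$\{(a,\tau):\ \operatorname{dist}(a,\Sigma')\ge\delta_j(\alpha/4),\ \ 0\le\tau\le\tau_0\}.$$
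*In particular, $E\hat H_j(\cdot,0)$ is $\alpha/4$-accurate for $H(\cdot,0)$.*

**Proof.** If $\hat H_j$ is $\alpha$-accurate, apply (W) to the distance from $(a,\tau)$ to its exceptional set. This gives the hypothesis on the window.

Let $\varepsilon_j$ be the error bound on the window. Let $\Sigma'$ be the union of $\Sigma$ and the thin set of Lemma B.2. With $q,L$ as in that lemma, put $\rho=\delta_j(\alpha/4)^L$. For the points $a$ under consideration,
$$H(a,\tau)=\sum_{m\ge0}c_m(a)\tau^{m/q},\qquad|c_m(a)|\le\rho^{-m-1},\qquad0\le\tau^{1/q}<\rho .$$

For large $j$, the integer $q$ divides $q_j$. Also, every $\tau\le j\tau_0$ satisfies $\tau^{1/q}/\rho\le\tau_0^{1/(2q)}\le1/2$. The terms with $m/q\le K/q_j$ form a polynomial of degree at most $K$ in $u=(\tau/\tau_0)^{1/q_j}$. On $[0,j\tau_0]$, the other terms sum in absolute value to at most
$$2\rho^{-1}\tau_0^{K/(2q_j)}\le2\rho^{-1}2^{-j}.$$
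Interpolation reproduces the polynomial part exactly. By (6), the error is at most
$$16^K\varepsilon_j+(1+16^K)\,2\rho^{-1}2^{-j}.$$
This is admissible, since $K=O(j^{1-\alpha/2}\log j)$. $\square$

The third routine eliminates a variable by maximization.

> **Routine 3: MAX$_\alpha$.** Given $\hat H_j$ on $X\times[0,1]$, form
> $$\hat\Psi_j(a,\tau)=\sup_{0\le y\le1-\tau}\min\{\hat H_j(a,y),\hat H_j(a,y+\tau)\}.$$
> Compute $E\hat\Psi_j(a,0)$ by EXTRAPOLATE$_\alpha$. Clip it to within $\delta_j(\alpha)$ of $\sup_y\hat H_j(a,y)$, and return the result. MIN$_\alpha$ is obtained by changing signs.

**Property 2.3.** *Let $H$ be continuous and subanalytic on $X\times[0,1]$, and let $\hat H_j$ be $\alpha$-reliable for $H$. Then the output of MAX$_\alpha$ is $\alpha/4$-reliable for $\Phi(a)=\max_yH(a,y)$.*

**Proof.** For large $j$, the clipping interval contains $\Phi(a)$. The uniform error is therefore at most $2\delta_j(\alpha)\le\delta_j(\alpha/4)$.

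Define $\Psi$ from $H$ as $\hat\Psi_j$ is defined from $\hat H_j$. It is subanalytic, and $\Psi(a,\tau)\to\Phi(a)$ as $\tau\downarrow0$. By Property 2.2, it suffices to bound $|\hat\Psi_j-\Psi|$ on a window.

Let $\Sigma$ and $\varepsilon_j$ be as in Definition 2.1 for $\hat H_j$. Given $a$, call $y$ *$\rho$-regular* if $\operatorname{dist}((a,y),\Sigma)\ge\rho$. A *chord* is a pair $\{y,y+\tau\}\subset[0,1]$. Call $(a,\tau)$ *$\rho$-stable* if one of the following conditions holds.

- **(S1)** Every $y$ with $|H(a,y)-\Psi(a,\tau)|\le\rho$ is $\rho$-regular.
- **(S2)** Every chord has a $\rho$-regular endpoint, and some chord consists of two $\rho$-regular maximizers of $H(a,\cdot)$.

Stability persists when $\rho$ decreases.

**Step 1: $\delta_j(\alpha)$-stability implies $|\hat\Psi_j-\Psi|\le\varepsilon_j$.** Suppose (S1) holds with $\rho=\delta_j(\alpha)$, and let $H(a,y)\ge\Psi$. If $H(a,y)>\Psi+\rho$, the uniform bound gives $\hat H_j(a,y)>\Psi$. Otherwise $y$ is $\rho$-regular, and $\hat H_j(a,y)\ge\Psi-\varepsilon_j$. In the same way, $H(a,y)\le\Psi$ implies $\hat H_j(a,y)\le\Psi+\varepsilon_j$. Some chord has $H\ge\Psi$ at both endpoints, and every chord has $H\le\Psi$ at one endpoint. The claim follows.

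Under (S2), we have $\Psi=\Phi(a)$. The regular endpoint of each chord gives $\hat\Psi_j\le\Phi(a)+\varepsilon_j$. The distinguished chord gives $\hat\Psi_j\ge\Phi(a)-\varepsilon_j$.

**Step 2: for generic $a$ and all small $\tau>0$, the pair $(a,\tau)$ is $\rho$-stable for some $\rho>0$.** For generic $a$, the fibre $\Sigma_a=\{y:(a,y)\in\Sigma\}$ is finite. The set of maximizers of $H(a,\cdot)$ either is finite or contains an interval.

Suppose it is finite. For small $\tau>0$, no chord consists of two maximizers, so $\Psi(a,\tau)<\Phi(a)$. Since $\Psi(a,\tau)\to\Phi(a)$, the value $\Psi(a,\tau)$ avoids the finite set $H(a,\Sigma_a)$ for all small $\tau>0$. The continuous function
$$y\mapsto\max\{|H(a,y)-\Psi(a,\tau)|,\ \operatorname{dist}((a,y),\Sigma)\}$$
is then positive on $[0,1]$. Condition (S1) holds for every $\rho$ below its minimum.

Suppose it contains an interval. For small $\tau>0$, some chord in that interval avoids $\Sigma_a$, and no chord has both endpoints in $\Sigma_a$. By compactness, (S2) holds for some $\rho>0$.

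**Step 3: conclusion.** Let $m(a,\tau)$ be the supremum of the $\rho\in(0,1]$ for which $(a,\tau)$ is $\rho$-stable, or $0$ if there is none. This function is subanalytic. By Step 2 and (W), it exceeds $\delta_j(\alpha)$ on a window for large $j$. Step 1 applies on that window. $\square$

**Property 2.4.** *Let $T:X'\to X$ be a polynomial map between boxes whose differential is onto at some point. If $\hat H_j$ is $\alpha$-accurate, or $\alpha$-reliable, for $H$, then $\hat H_j\circ T$ has the same property for $H\circ T$ with $\alpha/2$ in place of $\alpha$.*

**Proof.** The map $T$ is generically a submersion, so $\operatorname{dist}(T(\cdot),\Sigma)$ is generically positive. By Lemma B.1(a), it is at least $\delta_j(\alpha/2)^L\ge\delta_j(\alpha)$ at points whose distance from some thin set is at least $\delta_j(\alpha/2)$, for large $j$. $\square$

We can now define the optimum estimator. It makes $3d+2$ successive calls to Routines 2 and 3, and the $\ell$-th call uses $\alpha_\ell=8^{-\ell}$. A call on a vector acts on each coordinate with the same parameter. Put
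$$s_j=2^{-j/2+j/\log j}.$$

> **Routine 4: OPT.**
>
> 1. For $s\in[0,1]$, $c\in[0,2]^d$ and $x,v\in D$, form $\hat F_j((1-s)x+sv)+\langle c,x\rangle$.
> 2. Eliminate $v_1,\dots,v_d$ by MAX, and then $x_1,\dots,x_d$ by MIN. Call the result $\hat V_j(s,c)$.
> 3. For $c\in[0,1]^d$, extrapolate to $\tau=0$ the vector with coordinates $\big(\hat V_j(s,c+\tau\mathbf e_i)-\hat V_j(s,c)\big)/\tau$.
> 4. Extrapolate the result successively to $c_d=0,\dots,c_1=0$.
> 5. Extrapolate the remaining function of $s$ to $s=s_j$. Call the result $\hat\xi_j$.
> 6. Return the projection onto $D$ of $(1-s_j)\hat\xi_j+\frac{s_j}2(1,\dots,1)$.

For finitely many $j$, depending only on $d$, a prescribed argument falls outside its range. OPT then returns the centre of $D$. For each $j$, the output is a semialgebraic function of the averages, so it is measurable.

## 3. Convergence Rates

Section 3.1 proves the main result, and Section 3.2 converts it into slopes. Section 3.3 shows that these slopes are optimal.

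### 3.1. The rate for bounded variance

**Theorem 3.1.** *Let $F$ be continuous and subanalytic on $D$, and let the noise have bounded variance. Almost surely, for all large $j$,*
$$F(x_j^{\rm opt})-F^*\le\mu(s_j).$$

**Proof.** Let $G(s,x)=\max_{v\in D}F((1-s)x+sv)$ and
$$V(s,c)=\min_{x\in D}\big[G(s,x)+\langle c,x\rangle\big].$$

**Step 1: the value function.** By Properties 2.1 and 2.4, the function formed in line 1 of OPT is $1/6$-reliable, and hence $\alpha_1$-reliable. Partial maxima and minima of continuous subanalytic functions over a box are continuous and subanalytic. Applying Property 2.3 a total of $2d$ times shows that $\hat V_j$ is $\alpha_{2d}/4$-reliable for $V$.

**Step 2: the minimizers.** The quotients $(V(s,c+\tau\mathbf e_i)-V(s,c))/\tau$ are subanalytic and lie in $[0,1]$. Apply Property 2.4 to both terms of the numerator, and add $\{\tau=0\}$ to the exceptional set. Division by $\tau\ge\delta_j(\alpha_{2d+1})$ preserves admissibility. The estimated quotients are therefore $\alpha_{2d+1}$-accurate.

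By Property 2.2, line 3 gives an $\alpha_{2d+2}$-accurate estimate of the vector $\xi^{(d)}(s,c)$ of right partial derivatives of $V$ in $c$.

At a generic point $(s,c)$, the function $V$ is differentiable. If $x$ attains the minimum defining $V(s,c)$, then $V(s,c')\le V(s,c)+\langle c'-c,x\rangle$ for all $c'$. Hence $x=\nabla_cV(s,c)=\xi^{(d)}(s,c)$.

**Step 3: removing the linear term.** For $l=d,\dots,1$, define
$$\xi^{(l-1)}(s,c_1,\dots,c_{l-1})=\lim_{c_l\downarrow0}\xi^{(l)}(s,c_1,\dots,c_l).$$
These limits exist and are subanalytic. We claim that $\xi^{(l)}$ generically minimizes $G(s,x)+\sum_{i\le l}c_ix_i$.

Step 2 proves the claim for $l=d$. Suppose that it holds for $l$. Its exceptional set has a finite fibre above a generic point $(s,c_1,\dots,c_{l-1})$. Above such a point, $\xi^{(l)}$ is a minimizer for all small $c_l>0$. By continuity of $G$, its limit is a minimizer for $c_l=0$. This proves the claim for $l-1$.

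Thus $\xi^{(0)}(s)$ minimizes $G(s,\cdot)$ for all but finitely many $s$. By $d$ applications of Property 2.2, line 4 gives an $\alpha_{3d+2}$-accurate estimate of $\xi^{(0)}$.

**Step 4: the final extrapolation.** Apply Property 2.2 with $X$ a single point. For large $j$, we have $s_j\le\tau_0$, so $\|\hat\xi_j-\xi^{(0)}(s_j)\|_\infty$ is admissible. Every admissible sequence is $o(s_j)$. For large $j$, the returned point therefore belongs to the cube $(1-s_j)\xi^{(0)}(s_j)+s_jD$. On that cube, $g\le\mu(s_j)$. $\square$

**Remark.** The point $\xi^{(0)}(0^+)$ minimizes $F$. With $0$ in place of $s_j$, OPT therefore locates a global minimizer to within $2^{-j/2+o(j)}$, from $2^{j+o(j)}$ evaluations. This is the parametric rate, however flat or sharp the minimum is.

### 3.2. Application: the general case

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, Algorithm 1 almost surely has*
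$$s(SR)\le-\frac{p\gamma}2,\qquad s(CR)\le\max\Big\{\gamma,\ 1-\frac{p\gamma}2\Big\}.$$
*In particular, $\gamma=1$ gives $s(SR)\le-p/2$ with no knowledge of $F$, $p$ or $\sigma$. If $p=\infty$, the simple regret is eventually zero.*

**Proof.** Throughout iteration $j$, the number of evaluations made so far is $n=2^{j/\gamma+o(j)}$. The recommendation is $x_{j-1}^{\rm opt}$ or $x_j^{\rm opt}$. For finite $p$, Theorem 3.1 gives $SR_n\le2^{-pj/2+o(j)}$ and
$$CR_n\le O(1)+\sum_{i\le j}\Big(2^{i+o(i)}+2^{i/\gamma-pi/2+o(i)}\Big).$$
Taking logarithms gives the slopes. If $p=\infty$, then $\mu(s_j)=0$ for large $j$, and only the grid evaluations continue to incur regret. $\square$

**Remark.** The best value for cumulative regret is $\gamma=2/(p+2)$, and it can be learned. Compute $\hat\mu_j$ from $\hat F_j$ as in (2), using suprema and infima. Then $|\hat\mu_j-\mu|\le2\delta_j(1/3)$ for large $j$. Hence
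$$\hat p_j=-\frac{\log\big(\hat\mu_j(1/j)+\delta_j(1/3)\big)}{\log j}\longrightarrow p .$$
With $\lceil2^{j(1+\hat p_j/2)}\rceil$ evaluations in step 3 of Algorithm 1, the same computation gives $s(CR)\le2/(p+2)$.

### 3.3. Application: the Lipschitz and smooth cases

No lower bound can hold for one function alone, since an algorithm may always recommend its minimizer. We therefore reveal the function and hide only a translation. The conclusion holds for almost every translation, as in Le Cam's (1953) theorem on superefficiency.

Let $F$ be Lipschitz and subanalytic on a closed cube $D'$ that contains $D$ in its interior. Assume that all its minimizers on $D'$ lie in the interior of $D$, and that $p<\infty$. Let $F_u(x)=F(x-u)$, where $u$ ranges over a small cube $U$ centred at $0$. Each $F_u$ has the same minimum value on $D$ and the same exponent $p$.

**Theorem 3.3.** *Consider any algorithm, possibly randomized and depending on $F$. For almost every $u\in U$, the following hold almost surely when it is run on $F_u$.*

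1. *With additive standard Gaussian noise ($z=0$), $s(SR)\ge-p/2$.*
2. *With the same noise, if $\nabla F$ is Lipschitz, then $s(SR)\ge-\frac p2\,s(CR)$ and $s(CR)\ge\frac2{p+2}$.*
3. *Suppose that $\nabla F$ is Lipschitz, $F^*=0$ and $F\le1/2$. With Bernoulli evaluations of mean $F_u(x)$ ($z=1$), $s(SR)\ge-p/2$.*

**Proof.** Write $g_u=g(\cdot-u)$. Fix positive rationals $b$ and $\kappa$, with $b=1$ in cases 1 and 3. For large $n$, split $U$ into equal cubes of side $h$, and choose $\epsilon$, so that
$$\tfrac12n^{-b/2-\kappa}\le h\le n^{-b/2-\kappa},\qquad\epsilon=n^{-p(b/2+2\kappa)}.$$
For such a cube $Q$, let $g_Q(x)=\min_{u\in Q}g_u(x)$. Let $\mathbb P_u$ and $\mathbb P_Q$ be the laws of the first $n$ steps when the means are $F^*+g_u$ and $F^*+g_Q$.

Let $A_u$ be the event that $g_u(\tilde x_n)\le\epsilon$, or that $g_u(x_i)\le\epsilon$ for at least $n/2$ indices $i\le n$. Let $B_u$ be the event $\sum_{i\le n}g_u(x_i)\le n^b$ in case 2, and the sure event otherwise.

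**Step 1: change of measure.** We show that, uniformly in $Q$ and $u\in Q$,
$$\mathbb P_u(A_u\cap B_u)\le\mathbb P_Q(A_u)+O(n^{-\kappa}).\tag{7}$$

In case 1, we have $|g_u-g_Q|=O(h)$. By the chain rule, the Kullback–Leibler divergence between the two laws is $O(nh^2)=O(n^{-2\kappa})$. Pinsker's inequality gives (7).

In cases 2 and 3, use $g(x-t\nabla g(x))\ge0$ with a small fixed $t>0$. This gives $\|\nabla g\|^2\le Cg$ on $D-U$, so $\sqrt g$ is Lipschitz there. Consequently,
$$0\le g_u-g_Q\le C'h\sqrt{g_u}.\tag{8}$$

In case 2, stop the run just before any evaluation that would make $\sum_ig_u(x_i)$ exceed $n^b$. The stopped run determines $A_u\cap B_u$. By (8), the divergence between the stopped laws is $O(h^2n^b)=O(n^{-2\kappa})$, and (7) follows.

In case 3, the divergence of Bernoulli$(g_Q)$ from Bernoulli$(g_u)$ is zero if $g_u=0$. Otherwise it is at most $(g_u-g_Q)^2/(g_u(1-g_u))=O(h^2)$. The total is again $O(n^{-2\kappa})$.

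**Step 2: averaging over translations.** By Lemma B.3, for each fixed $x$, the proportion of $u\in Q$ with $g_u(x)\le\epsilon$ is $O(\epsilon^{1/p}/h)=O(n^{-\kappa})$. The law $\mathbb P_Q$ does not depend on $u$. Fubini's theorem and Markov's inequality show that the average of $\mathbb P_Q(A_u)$ over $u\in Q$ is $O(n^{-\kappa})$. With (7),
$$\int_U\mathbb P_u(A_u\cap B_u)\,du=O(n^{-\kappa}).$$

This bound is summable along the powers of two. Apply Fubini's theorem and the Borel–Cantelli lemma. For almost every $u$, almost surely, and for all the chosen rationals $b,\kappa$, the event $A_u\cap B_u$ occurs for only finitely many powers of two.

**Step 3: slopes.** In cases 1 and 3, this gives $s(SR)\ge-p(1/2+2\kappa)$. Let $\kappa\downarrow0$.

In case 2, take a rational $b>\max\{s(CR),0\}$. Then $B_u$ holds for large $n$, so $A_u$ fails at all large powers of two. At those times, $SR_n>\epsilon$ and $n^b\ge CR_n\ge n\epsilon/2$. Letting $\kappa\downarrow0$ gives $s(SR)\ge-pb/2$ and $b\ge2/(p+2)$. Letting $b$ decrease proves both claims. $\square$

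Corollary 3.2 and Theorem 3.3 together give the frontier (4). For $p=2$, it passes through the pairs $(-1/2,1/2)$ and $(-2/3,2/3)$ of Astete-Morales et al. Table 1 gives some examples.

**Table 1.** Optimal slopes under Gaussian noise, with $t=x-x^*$ and $x^*$ interior. The last two columns use different values of $\gamma$. A dash means that we do not determine the optimal value.

| $g$ | $p$ | best $s(SR)$ | best $s(CR)$ |
|---|---|---|---|
| analytic, unique nondegenerate minimum | $2$ | $-1$ | $1/2$ |
| $t^2+\max\{t,0\}^2$ | $2$ | $-1$ | $1/2$ |
| $(t_2-t_1^2)^2+t_1^6$ | $2$ | $-1$ | $1/2$ |
| $\lVert t\rVert^r$, $r\ge2$ rational | $r$ | $-r/2$ | $2/(r+2)$ |
| piecewise linear, unique minimum | $1$ | $-1/2$ | – |
| function (3) | $4$ | $-2$ | – |

Subanalyticity cannot be replaced by the usual regularity assumptions. The proof below is a standard slow-rate construction, in the manner of Devroye (1982).

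**Proposition 3.4.** *Let $d=1$ and let the noise be standard Gaussian. For every algorithm, there is a convex $C^\infty$ function with a unique interior minimizer on which $s(SR)\ge-1/2$ almost surely, although $\mu(s)=O(s^2)$.*

**Proof.** Let $\varphi(t)=\int_0^t(t-r)e^{-1/r}dr$ for $t>0$, and $\varphi(t)=0$ otherwise. Set $l_0=1$ and $l_j=l_{j-1}/(3\cdot2^j)$. Choose increasing integers $n_j$ with $n_j^{-1/j}\le2^{-j}\varphi(l_j)$, and put $w_j=2^{-j}n_j^{-1/2}$.

Start from $F_0=0$ and $I_0=[0,1]$. Split $I_{j-1}$ into $2^j$ equal open intervals. One of them, $J_j$, contains $\tilde x_{n_j}$ with probability at most $2^{-j}$ under $F_{j-1}$. Let $I_j=[a_j,b_j]$ be its middle third, and set
$$F_j(x)=F_{j-1}(x)+w_j\big(\varphi(a_j-x)+\varphi(x-b_j)\big).$$

The limit $F$ is convex, smooth and nonnegative. It vanishes only at the single point of $\bigcap_jI_j$. Since $\|F-F_{j-1}\|_\infty\le2w_j$, the laws of the first $n_j$ steps under $F$ and $F_{j-1}$ are within $2^{-j}$ in total variation. By the Borel–Cantelli lemma, under $F$, almost surely $\tilde x_{n_j}\notin J_j$ for large $j$. Then $SR_{n_j}\ge w_j\varphi(l_j)\ge n_j^{-1/2-1/j}$. $\square$

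## 4. Conclusion and further work

For a Lipschitz subanalytic objective with interior optima, under Gaussian noise, the optimal slope of the simple regret is $-p/2$. It depends only on the size of the largest cube in each sublevel set. One algorithm reaches it on all such functions, so knowing the shape of the objective in advance does not improve the slope. All the information it uses comes from a predetermined grid with $n^{o(1)}$ points.

**Further work.** Algorithm 1 establishes the attainable slopes, but it is not a practical method. Its nested scales separate only at extremely large budgets, which depend on $F$ and $d$. An efficient version for a structured family, such as maxima of a few smooth functions, would be valuable.

Several optimal slopes remain undetermined. They include the simple regret of non-Lipschitz functions and the cumulative regret of functions with kinks. Algorithm 1 also makes no use of vanishing variance. Part 3 of Theorem 3.3 shows that this loses nothing for simple regret when $z=1$ and the gradient is Lipschitz. In other cases with $z>0$, sampling near the optimum can do better.

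## Appendix A. Summary of Notations

| Symbol | Meaning |
|---|---|
| $F$, $F^*$, $g$ | expected objective, its minimum, and $F-F^*$ |
| $\mu(s)$, $p$ | regret of the best cube of side $s$, and its exponent |
| $n$, $j$ | number of evaluations, and iteration index |
| $\gamma$ | parameter trading simple against cumulative regret |
| $\delta_j(\alpha)$ | the scale $2^{-j^\alpha}$ |
| $\Sigma$, $W_j(\Sigma)$ | a thin set, and its window |
| $\Psi$ | chord value |
| $s_j$ | side of the cube targeted at iteration $j$ |

## Appendix B. Lemmas Used in Sections 2.2 and 3.3

Facts (F1)–(F3) are standard; see van den Dries and Miller (1996). Fact (F4) is the preparation theorem of Parusiński (1994) and Lion and Rolin (1997).

**(F1)** Sets and functions defined from subanalytic ones by first-order formulas are subanalytic.

**(F2)** Finitely many subanalytic sets and functions admit a common finite decomposition into cylindrical cells, on which the functions are analytic and have constant sign. In particular, a thin subset of $X\times[0,1]$ has a finite fibre above a generic point of $X$. The members of a subanalytic family of subsets of $\mathbb R$ are unions of a bounded number of points and intervals.

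**(F3)** A subanalytic function on $(0,1)$ either vanishes near $0$, or is asymptotic there to $Ct^r$ with $C\ne0$ and $r$ rational. A continuous subanalytic function on a compact box is Hölder continuous.

**(F4)** Let $H$ be subanalytic on $X\times(0,1)$. There is a finite cylindrical cell decomposition such that, on each open cell,
$$H(a,\tau)=A(a)\,|\tau-\theta(a)|^r\,\mathcal U(\phi(a,\tau)).$$
Here $\phi$ is a bounded map with finitely many components $B_l(a)|\tau-\theta(a)|^{r_l}$. The functions $A,\theta,B_l$ are subanalytic, and $r,r_l$ are rational. The function $\mathcal U$ is analytic and nonvanishing on a neighbourhood of the closure of the image of $\phi$.

The first two lemmas are versions with parameters of the Łojasiewicz inequality and of Puiseux's theorem.

**Lemma B.1.**

*(a) Let $m$ be subanalytic and generically positive on $X$. There are a thin set $\Sigma$ and $L\ge1$ such that, for small $\epsilon$, $\operatorname{dist}(a,\Sigma)\ge\epsilon$ implies $m(a)\ge\epsilon^L$.*

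*(b) Let $m$ be subanalytic on $X\times(0,1]$. Suppose that, for generic $a$, it is positive for all small $\tau>0$. There are a thin set $\Sigma$ and $L\ge1$ such that, for small $\epsilon$,*
$$\operatorname{dist}(a,\Sigma)\ge\epsilon,\quad0<\tau\le\epsilon^L\quad\Longrightarrow\quad m(a,\tau)\ge\tau^L.$$

**Proof.** (a) Choose $\Sigma$ so that $m$ is continuous and positive outside it. The minimum of $m$ on the compact set $\{\operatorname{dist}(\cdot,\Sigma)\ge\epsilon\}$ is a positive subanalytic function of $\epsilon$. Apply (F3).

(b) By (F2), there are a thin set $\Sigma$ and a continuous positive subanalytic function $b$ on $X\setminus\Sigma$ such that $m$ is continuous and positive on $\{a\notin\Sigma,\ 0<\tau\le b(a)\}$. The argument of (a) gives $b(a)\ge\epsilon^L$ when $\operatorname{dist}(a,\Sigma)\ge\epsilon$. After increasing $L$, it also gives $m\ge t^L$, for small $t$, on the compact set
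$$\{\operatorname{dist}(a,\Sigma)\ge t,\ \ t\le\tau\le b(a)\}.$$
Take $t=\tau$, which is at most $\epsilon$. $\square$

**Lemma B.2.** *Let $H$ be bounded and subanalytic on $X\times(0,1]$. There are a thin set $\Sigma$ and positive integers $q,L$ with the following property. For small $\epsilon$ and $\operatorname{dist}(a,\Sigma)\ge\epsilon$,*
$$H(a,\tau)=\sum_{m\ge0}c_m(a)\tau^{m/q}\quad\text{for }0<\tau^{1/q}<\epsilon^L,\qquad|c_m(a)|\le\epsilon^{-L(m+1)}.$$

**Proof.** Apply (F4). Above each open cell of $X$, consider the lowest open cell $\{0<\tau<b(a)\}$. Let $q$ be a common denominator of all the exponents, and substitute $\tau=t^q$. Write $\phi_0=A(a)|\tau-\theta(a)|^r$. This factor is bounded, because $H$ is bounded and $|\mathcal U\circ\phi|$ is bounded below.

If $\theta(a)=0$, boundedness forces $\phi_0$ and each component of $\phi$ to be zero or a monomial in $t$ with nonnegative exponent. If $\theta(a)\ne0$, then for $|t|^q<|\theta(a)|$ each of them is a constant multiple of a rational power of $1-t^q/\theta(a)$. In both cases they extend holomorphically near $t=0$. The extensions are subanalytic in $(a,\operatorname{Re}t,\operatorname{Im}t)$.

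By compactness, there is $r_0>0$ such that $\mathcal U$ extends holomorphically, with a uniform bound, to the complex ball of radius $r_0$ about each point in the closure of the image of $\phi$. The value of $\phi$ at $t=0$ is such a point.

Consider the radii $R\le\min\{1,b(a)^{1/q}\}$, with also $R\le|\theta(a)|^{1/q}$ if $\theta(a)\ne0$, such that on $|t|<R$ the maps $\phi$ and $\phi_0$ stay within $r_0/2$ of their values at $0$. Let $R(a)$ be half the supremum of these radii. It is positive and subanalytic.

On $|t|\le R(a)$, the function $H(a,t^q)$ has a holomorphic extension bounded by a constant $M$ independent of $a$. Cauchy's inequalities give $|c_m(a)|\le MR(a)^{-m}$. Apply Lemma B.1(a) to $R$. $\square$

**Lemma B.3.** *In the setting of Section 3.3, there is a constant $C$ such that, for small $\epsilon$ and every axis-parallel cube $Q$ of side $h$,*
$$\operatorname{vol}\big(\{g\le\epsilon\}\cap Q\big)\le C\epsilon^{1/p}h^{d-1}.$$

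**Proof.** For small $\epsilon$, the set $S_0=\{x\in D':g(x)\le\epsilon\}$ lies in $D$. By the definition of $p$, it contains no axis-parallel cube of side $s=C'\epsilon^{1/p}$, for a suitable $C'$. Define
$$S_i=\{x:\ x+[0,s]\,\mathbf e_i\subset S_{i-1}\},\qquad i=1,\dots,d.$$
These sets decrease, and $S_d$ is empty.

By (F1) and (F2), each line parallel to $\mathbf e_i$ meets $S_{i-1}$ in at most $N$ points and intervals, where $N$ does not depend on the line or on $\epsilon$. Passing to $S_i$ removes length at most $s$ from each interval. By Fubini's theorem,
$$\operatorname{vol}\big((S_{i-1}\setminus S_i)\cap Q\big)\le Nsh^{d-1}.$$
Summing over $i$ proves the lemma. $\square$
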